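# Maximum Margin Coresets for ReLU Networks: A Tight Exponential Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum margin coreset is a subset of the data whose maximum margin classifier has a $(1-\epsilon)$ fraction of the optimal margin $\rho$ on all of the data. For halfspaces in the unit ball, $O(\kappa)$ examples suffice, where $\kappa=1/(\epsilon\rho^2)$. We determine what happens when the features are learned as well. For two-layer ReLU networks, the worst-case coreset size is $2^{\Theta(\kappa^2)}$, for small $\rho$ and for $\epsilon$ between $2^{-\Theta(1/\rho^2)}$ and a constant. The upper bound is independent of the dimension and the number of examples, and is attained by repeatedly adding a violated example and retraining. The lower bound holds for every method of choosing the subset and every way of breaking ties. We also give data sets on which the best subset of a given size beats a random subset by only logarithmic factors, and show that the coreset size is singly exponential at every depth.

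## 1 Introduction

Margin maximization links support vector machines to neural networks. A homogeneous network trained to optimality with vanishing weight decay maximizes the normalized margin [WLLM19]. Under suitable convergence assumptions, so does gradient flow on an infinitely wide two-layer network [CB20]. One may therefore ask which properties of the SVM survive when the features are learned.

One of the most useful is that almost all of the data can be discarded. Building on [BC03; TKC05], Har-Peled, Roth and Zimak [HRZ07] showed that data of radius $R$ and margin $\rho^*$ contain a *coreset* of size $O(\kappa)$, where

$$\kappa=\frac{R^2}{\epsilon\,\rho^{*2}}.$$

The SVM trained on the coreset alone has margin $(1-\epsilon)\rho^*$ on every example. This size is optimal [GJ09], and the bound holds for any fixed kernel. Data pruning methods aim at the same goal for neural networks. The analysis of the maximum margin perceptron has been used to argue that pruning can replace power-law error curves by exponential ones [SGS+22].

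In this paper we find the coreset size for two-layer ReLU networks of unrestricted width. It is

$$2^{\Theta(\kappa^2)}.$$

Thus dimension-free coresets exist, but the logarithm of their size is the *square* of the size for halfspaces. To our knowledge, no superpolynomial lower bound of this kind has appeared.

In Section 3 we prove the upper bound for the algorithm of [HRZ07], with a network trainer in place of the SVM. Section 4 contains the main result, a matching lower bound for all subsets of the data. In Section 5 we show that, in the worst case, no selection rule does much better than random sampling. Finally, in Section 6 we give exponential upper and lower bounds for deeper networks, where the exponents do not match. Full proofs are in the appendix.

## 2 Preliminaries

The data set $D$ is a finite multiset of examples $(x,y)\in\mathbb R^d\times\{-1,1\}$ with $\|x\|\le R$. Subsets of $D$ are always nonempty. Write $[t]_+=\max(t,0)$. A *network* is a function

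$$h(x)=a\cdot[Wx]_+,\qquad \|a\|\le1,\quad \|W\|_F\le 1,$$

with any finite number of hidden units. Its margin on $S$ is $\rho(h,S)=\min_{(x,y)\in S}yh(x)$. We set $\rho(S)=\max_h\rho(h,S)$ and assume $\rho^*=\rho(D)>0$.

**Definition 2.1 (Approximation)** For $\epsilon\in(0,1)$, a network $h$ is a *$(1-\epsilon)$-approximation* if $\rho(h,D)\ge(1-\epsilon)\rho^*$.

**Definition 2.2 (Coreset)** A set $C\subseteq D$ is an *$\epsilon$-coreset* if every maximum margin network on $C$ is a $(1-\epsilon)$-approximation.

This is the definition of [HRZ07], except that the maximizer may now fail to be unique. Our main lower bound holds even if "every" is replaced by "some".

We use a standard equivalent form [NTS15; Bac17]. Let $f=f_+-f_-$, where each part is a finite sum of *neurons* $[w\cdot x]_+$. The *cost* of this representation is the sum of $\|w\|$ over all its neurons. By Cauchy–Schwarz and rescaling of the hidden units, networks are exactly the functions that have a representation of cost at most one. Their output vectors on $S$ form the convex hull of a compact set, so $\rho(S)$ is attained.

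We say that $f$ *fits* $S$ if $yf(x)\ge1$ on $S$. The least cost of a fit is $V(S)=1/\rho(S)$. The maximum margin networks on $S$ are the functions $f/V(S)$, where $f$ is an optimal fit. For a finitely supported random vector $w$, the *mixture* $\mathbb E[w\cdot x]_+$ is a sum of neurons of cost $\mathbb E\|w\|$.

## 3 Coreset Algorithm for Networks

Figure 1 shows the algorithm. It uses a black box TRAIN that returns a network with $\rho(h,C)\ge(1-\eta)\rho(C)$, where $\eta=(\epsilon\rho^*/R)^2/1024$. An exact maximizer qualifies.

```
Algorithm CORESET NETWORK
INPUT:  data D, approximation parameter ε
OUTPUT: a network h
begin
  Set C = {any example of D}
  Repeat
    Set h = TRAIN(C)
    if some (x,y) in D has y h(x) < (1 - ε) ρ(h,C)
      add any such example to C
    else
      return h
end
```
Figure 1: Learning a maximum margin network from a working set.

**Theorem 3.1** *The algorithm in Figure 1 halts with $|C|\le2^{O(\kappa^2)}$ and $\rho(h,D)\ge(1-\epsilon)(1-\eta)\rho^*$. Moreover, $D$ has an $\epsilon$-coreset of size $2^{O(\kappa^2)}$.*

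*Proof sketch:* For halfspaces, each added example lowers the optimal margin. A network can instead move to a different solution with the same margin. We therefore bound the number of steps for which the margin can stay nearly constant. During such a period, the first layers of all the trained networks are concentrated on $O(\kappa^2)$ principal directions of one dual solution. Added examples with the same label are well separated in these directions, and a packing argument applies. ■

### 3.1 Related Work

Hanneke et al. [HMSY25] study the best subset for a fixed learning rule, and obtain dimension-dependent bounds for the linear maximum margin rule. Support vectors of networks are studied in [SV18]. The tendency of minimum norm networks toward low rank is known [TVS23], and projection onto principal directions of a sample is used for covering numbers in [arX26]. Here the directions come from the dual solution, and near-optimality controls the network on examples outside the sample.

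## 4 A Matching Lower Bound

**Theorem 4.1** *There are constants $c_0,\rho_0>0$ with the following property. Let $\rho\le\rho_0$ and $e^{-c_0/\rho^2}\le\epsilon\le10^{-4}$. Then there is a data set $D$ in the unit ball, with $\rho(D)\ge\rho$, such that for every $C\subseteq D$ with*

$$|C|\le 2^{c_0/(\epsilon^2\rho^4)},$$

*no maximum margin network on $C$ is a $(1-\epsilon)$-approximation.*

The exponent has a simple origin. Suppose $N$ pairs of examples share the dual weight, and each pair moves a neuron by about $1/(\rho N)$ in its own direction, with a free choice of sign. The total displacement is $1/(\rho\sqrt N)$, which exceeds $\epsilon\rho$ as long as $N<\kappa^2$. Each of the $2^N$ sign patterns can then be made to fail on an example of its own.

The difficulty is that the selector can leave these pairs out, since each has a negligible effect. We force them into $C$ with a second, smaller family of sign patterns.

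### 4.1 The Construction

Let $r=1/(40\rho)$ and $n=\lfloor r^2\rfloor$. Let $N$ be the largest multiple of four that is at most $(r^2/(160\epsilon))^2$. Put

$$\theta=\tfrac15,\qquad\Lambda=\tfrac1{10},\qquad B=\frac{\Lambda r}{2\sqrt N},\qquad B'=B\sqrt{\frac{1+\theta^2}{1-B^2}},\qquad\gamma=rB'.$$

Then $8\epsilon<\gamma<10\epsilon$. We write vectors of $\mathbb R^2\times\mathbb R^2\times\mathbb R^n\times\mathbb R^N$ as $w=(w_1,w_2\mid w_c\mid w_a\mid w_b)$. The basis vectors are $e_1,e_2$; $c_1,c_2$; $a_1,\dots,a_n$; and $b_1,\dots,b_N$. Let $\ell(w)=w_2-\theta w_1$.

The intended neurons are indexed by $\sigma\in\{\pm1\}^N$, $\zeta\in\{\pm1\}^2$ and $\tau\in\{\pm1\}^n$:

$$\begin{aligned}
p&=(-1,\ \Lambda/\sqrt{1-\Lambda^2}\mid0\mid0\mid0),\\
q_\sigma&=(1,\ \theta\mid0\mid0\mid B'\sigma/\sqrt N),\\
z_{\zeta,\tau}&=(0,\ -\tfrac23\mid\zeta\mid2\tau/\sqrt n\mid0).
\end{aligned}$$

Define $K$ by $1/K=\ell(p)+\gamma/(2\sqrt N)$, so that $3<K<4$.

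For suitable $c_0$ and $\rho_0$ we have $2N\le e^{n/8}$. By Hoeffding's inequality we can greedily choose $2N$ *centers* in $\{\pm1\}^n$ with pairwise inner products at most $n/2$. Match the centers with the $2N$ vectors $\pm b_i$. Each $\tau$ has inner product above $3n/4$ with at most one center. Let $\mathrm{dir}(\tau)$ be the vector matched with that center, or $b_1$ if there is none.

The data set has four kinds of examples.

* Seven *anchors*. The points $\pm e_1$ are positive. The points $\pm2c_1$, $\pm2c_2$ and $v=\frac32(\theta e_1-e_2)$ are negative.
* The negative *axis points* $\pm\sqrt n\,a_j$.
* For each $\tau\in\{\pm1\}^n$, a positive *carrier*
$$g_\tau=K\left(-\theta,\ 1\mid\tfrac1{12},\tfrac1{12}\mid\tau/(3\sqrt n)\mid r\,\mathrm{dir}(\tau)\right).$$
* For each $\sigma\in\{\pm1\}^N$ whose first half is all ones, a negative *trap*
$$u_\sigma=v+\left(-\tfrac34\gamma,\ 0\mid5r,5r\mid0\mid r\sigma/\sqrt N\right).$$

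All points have norm at most $8r$. The final data set is obtained by applying a linear map close to the identity and scaling into the unit ball.

### 4.2 Analysis

*Proof sketch of Theorem 4.1:* A successful $C$ must contain all anchors and axis points. The negative part of every optimal fit is then a mixture of the neurons $z_{\zeta,\tau}$.

The vector $\zeta$ acts as a switch. When $\zeta=(1,1)$, the neuron satisfies all traps at no extra cost, but it harms the carriers near $\tau$. The linear map makes this setting slightly cheaper. The optimum therefore uses it, and fails on a carrier, unless $C$ has a carrier near every $\tau$. In that case all $2N$ directions $\pm b_i$ occur in $C$.

Now the switch is off, and the positive part consists of $p$ and a mixture of the $q_\sigma$. The pattern $\sigma$ harms the traps near $\sigma$. The optimum uses the cheapest pattern that $C$ does not exclude, and excluding them all takes $e^{N/16}$ traps. ■

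### 4.3 Related Work

Other work on coresets asks that a loss be preserved for every hypothesis; see [MOB+20] for lower bounds with ReLU units and [AP24] for dimension-free upper bounds. Those lower bounds do not apply to Definition 2.2, which constrains only the optimum.

The closest phenomenon we know is that LPBoost, a working-set method for the $\ell_1$ margin, can need linearly many iterations [WGR07]. That is a statement about one algorithm and a freely chosen matrix. Theorem 4.1 concerns all subsets, and the learner may use any ReLU neuron. Our tie-breaking step is the classical perturbation of the objective of a linear program [MM79].

## 5 Data Selection Versus Random Sampling

Theorem 4.1 leaves open whether a small subset can handle all but very few examples. The natural benchmark is a random sample of size $M$. Networks have Rademacher complexity $O(1/\sqrt M)$ on the unit ball [NTS15]. By the fast rate for smooth losses [SST10], with high probability the maximum margin network on the sample has margin below $\rho^*/2$ on an $O(\log^3M/(\rho^{*2}M))$ fraction of $D$.

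For halfspaces, a well-chosen subset of size $O(1/\rho^{*2})$ makes this fraction zero. For networks, the rate of random sampling can be nearly the best possible.

**Theorem 5.1** *There are constants $c_0,\rho_0>0$ with the following property. Let $\rho\le\rho_0$, and let $M$ be an integer with $\rho^{-4}\le M\le2^{c_0/\rho}$. Then there is a data set $D$ in the unit ball, with $\rho^*\ge\rho$, such that for every $C\subseteq D$ of size at most $M$, every maximum margin network on $C$ has margin below $\rho^*/2$ on an*

$$\Omega\!\left(\frac1{\rho^2M\log^2M}\right)$$

*fraction of $D$.*

*Proof sketch:* We use about $1/(\rho\log M)^2$ blocks of signs and distribute about $2M$ traps among them. In each block where $C$ misses a trap, the optimum misclassifies the cheapest missing trap. ■

### 5.1 Related Work

Ayed and Hayou [AH23] prove limitations of pruning rules based on scores. Inane et al. [IHDM26] show that a good subset can be statistically hard to identify. In Theorem 5.1 no good subset exists, even for a selector that knows all the labels and has unlimited time. The theorem is a worst-case statement, and does not contradict the gains found in [SGS+22] for particular distributions.

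## 6 Deep Networks

Fix a depth $L\ge2$ and the widths of the layers. In this section a network is

$$h(x)=W_L[\cdots[W_1x]_+\cdots]_+,\qquad\|W_l\|_F\le1\text{ for all }l,$$

and the other definitions are unchanged.

**Theorem 6.1** *(a) Theorem 3.1 holds with the bound $2^{O(\kappa^4\log(2\kappa))}$, with constants independent of the depth and widths.*

*(b) For every depth and all small $\rho$, there is a data set in the unit ball with margin at least $\rho$ on which, for sufficiently large widths, every $\frac12$-coreset has size $2^{\Omega(1/\rho^2)}$.*

*Proof sketch:* Without convexity there is no dual solution to supply a single subspace. For (a), we grow a tree of subspaces one example at a time, in the spirit of [BHI02]. For (b), we use data with a single label, on which depth gives no advantage. Unlike Theorem 4.1, part (b) uses the word "every" in Definition 2.2. ■

## 7 Conclusions

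Learning one hidden layer changes the size of maximum margin coresets from $\Theta(\kappa)$ to $2^{\Theta(\kappa^2)}$. The simple working-set algorithm remains optimal, up to the constant in the exponent. Our lower bounds concern exact margin maximization on worst-case data, and our upper bounds count calls to a trainer rather than its running time. The exact exponent at depth three and above remains open, as does the identification of natural conditions that restore polynomial size.

## References

[AH23] F. Ayed and S. Hayou. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. arXiv:2302.06960, 2023.

[AP24] M. Alishahi and J. M. Phillips. No dimensional sampling coresets for classification. arXiv:2402.05280, 2024.

[arX26] A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

[Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

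[BC03] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

[BHI02] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.

[CB20] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. In *COLT*, 2020.

[GJ09] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *SoCG*, 2009.

[HMSY25] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. In *COLT*, 2025.

[HRZ07] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*, 2007.

[IHDM26] A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

[MM79] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.*, 17, 1979.

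[MOB+20] B. Mussay, M. Osadchy, V. Braverman, S. Zhou, and D. Feldman. Data-independent neural pruning via coresets. In *ICLR*, 2020.

[NTS15] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015.

[SGS+22] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, and A. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. In *NeurIPS*, 2022.

[SST10] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[SV18] C. Snyder and S. Vishwanath. Sample compression, support vectors, and generalization in deep learning. arXiv:1811.02067, 2018.

[TKC05] I. W. Tsang, J. T. Kwok, and P. Cheung. Core vector machines: fast SVM training on very large data sets. *JMLR*, 6, 2005.

[TVS23] N. Timor, G. Vardi, and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. In *ALT*, 2023.

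[WGR07] M. K. Warmuth, K. Glocer, and G. Rätsch. Boosting algorithms for maximizing the soft margin. In *NIPS*, 2007.

[WLLM19] C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. In *NeurIPS*, 2019.

## A Appendix: Full Proofs

### A.1 Full Proof of Theorem 3.1

Scale so that $R=1$, and put $\beta=\epsilon\rho^*$. In round $i$, let $C_i$ be the working set, $h_i$ the trained network, $W^{(i)}$ its first layer, and $(x_i,y_i)$ the added example. Every network satisfies $|h(x)-h(x')|\le\|W(x-x')\|$. If $j<i$ and $y_j=y_i$, then $x_j$ is in $C_i$ while $x_i$ is violated, so

$$\|W^{(i)}(x_i-x_j)\|>\epsilon\rho(h_i,C_i)\ge\beta/2.\tag{1}$$

Divide the run into *epochs*. An epoch that starts with working set $A$ lasts while $\rho(C_i)\ge(1-\eta)\rho(A)$. Since $\rho^*\le\rho(C_i)\le1$, there are at most $1+\eta^{-1}\ln(1/\rho^*)=O(\kappa^2)$ epochs. Every network $h$ trained during the epoch satisfies

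$$\rho(h,A)\ge(1-2\eta)\rho(A).\tag{2}$$

Fix an epoch. By the minimax theorem there is a distribution $\lambda$ on $A$ such that $\mathbb E_\lambda\, yh'(x)\le\rho(A)$ for every network $h'$. The matrix $\Sigma=\mathbb E_\lambda\, xx^\top$ has trace at most one, so its $j$-th largest eigenvalue is at most $1/j$.

Let $P_k$ project onto the top $2^k-1$ eigenvectors, or onto the whole space if there are fewer. For $h$ satisfying (2), put $t_k=\|W(I-P_k)\|_F$. Since $\|WP_k\|_F\le1-t_k^2/2$,

$$(1-2\eta)\rho(A)\le\mathbb E_\lambda\, yh(P_kx)+\mathbb E_\lambda\|W(I-P_k)x\|\le(1-t_k^2/2)\rho(A)+2^{-k/2}t_k.$$

Solving this inequality gives $t_k\le2^{1-k/2}/\rho^*+2\sqrt\eta$, where $2\sqrt\eta=\beta/16$. Let $J$ be the least integer with $2^J\ge1024\kappa^2$. Then

$$t_{J-m}\le2^{m/2}\beta/8\qquad(0\le m\le J).$$

For $1\le m\le J$, the range of $P_{J-m+1}-P_{J-m}$ has dimension at most $2^{J-m}$. By the volume bound, its unit ball splits into at most $2^{(m+4)2^{J-m}}$ cells of diameter at most $2^{-m-1}$. Classify each point by the cells that contain its $J$ projections. There are at most $2^{6\cdot2^J}$ classes, and two points of one class satisfy

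$$\|W(x-x')\|\le2t_J+\sum_{m=1}^J2^{-m-1}t_{J-m}\le\frac\beta4+\frac\beta{16}\sum_{m\ge1}2^{-m/2}<\frac\beta2.$$

By (1), the epoch adds at most one example for each class and label. This bounds $|C|$. The margin guarantee follows from the stopping rule and $\rho(C)\ge\rho^*$.

To obtain a coreset, use an exact trainer that returns a maximizer which is not a $(1-\epsilon)$-approximation whenever there is one. Such a network cannot pass the stopping test. Hence the final $C$ has no such maximizer. ■

### A.2 Three Tools for the Lower Bounds

Let $e$ be a basis vector or its negative. The *mass* of a family of neurons along $e$ is $\sum_w[w\cdot e]_+$. To *lower* the mass is to multiply the $e$-coordinates of the neurons with $w\cdot e>0$ by a common factor in $[0,1]$.

**Lemma A.1** *Consider a family of neurons of cost at most $V$.*

*(a) Lowering a mass from $m$ to $m'$ saves at least $(m^2-m'^2)/(2V)$. In particular, suppose the family is one part of an optimal fit, and that after lowering the mass by any small $\Delta$ the fit can be repaired at cost $\xi\Delta$. Then $m\le\xi V$.*

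*(b) Let $d\ne0$ be a nonnegative vector. If $\sum_w|w_j|\ge d_j+\delta_j$ for all $j$, the cost is at least $\|d\|+d\cdot\delta/\|d\|$. If $\delta=0$ and equality holds, the family is a mixture of vectors with coordinates $\pm d_j$.*

*Proof:* For (a), each neuron saves at least $(1-m'^2/m^2)[w\cdot e]_+^2/(2\|w\|)$. By Cauchy–Schwarz, $\sum_w[w\cdot e]_+^2/\|w\|\ge m^2/V$. The second statement follows by letting $\Delta\to0$.

For (b), sum the inequalities $\|w\|\ge\sum_jd_j|w_j|/\|d\|$. Equality forces each vector $(|w_j|)_j$ to be a multiple of $d$, and the multiples sum to one. ■

For $\zeta\in\mathbb R^k$ with coordinate average $s$, and a vector $\sigma$ of any length, define the quadratic form

$$H(\zeta,\sigma)=-4ks^2+s\,(\omega\cdot\sigma),\qquad\omega_j=2^{-j}.$$

On sign vectors, $\omega\cdot\sigma$ takes distinct values in $(-1,1)$.

**Lemma A.2** *Let $S$ be a nonempty set of sign vectors, and let $\sigma^*$ minimize $\omega\cdot\sigma$ over $S$. Consider random sign vectors $(\zeta,\sigma)$ of mean zero for which $\zeta=\mathbf1$ implies $\sigma\in S$. The uniform distribution on $\pm(\mathbf1,\sigma^*)$ minimizes $\mathbb EH$ among them, and every minimizer gives probability $1/2$ to $(\mathbf1,\sigma^*)$.*

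*Proof:* Put $\mu=\omega\cdot\sigma^*$ and $\pi=\Pr[|s|<1]$. If $|s|<1$, then $1-s^2\ge2/k$. Since the means are zero,

$$\mathbb E[s\,(\omega\cdot\sigma)]=\mu+\mathbb E[(s+1)(\omega\cdot\sigma-\mu)].$$

Therefore

$$\mathbb EH\ge-4k+\mu+(8-4)\pi+2\,\mathbb E\big[(\omega\cdot\sigma-\mu)\,1_{s=1}\big].$$

The stated distribution has value $-4k+\mu$. Any other with this value has $\pi=0$, hence $\Pr[s=1]=1/2$, and has $\sigma=\sigma^*$ whenever $s=1$. ■

Given a quadratic form $Q$, let $\Phi(f)=\sum_wQ(w)/\|w\|$, summed over the nonzero neurons of both parts. An optimal fit of $C$ is *preferred* if it minimizes $\Phi$ among the optimal fits of $C$.

**Lemma A.3** *Let $\mathcal C$ be a family of subsets of $D$. Suppose that for every $C\in\mathcal C$ and every preferred fit $f$ of $C$, the network $f/V(C)$ has margin below $\alpha\rho(D)$ on at least $m$ examples of $D$. Then there are linear maps $T$, arbitrarily close to the identity, such that for every $C\in\mathcal C$, every maximum margin network on $TC$ has margin below $\alpha\rho(TD)$ on at least $m$ examples of $TD$.*

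*Proof:* Write $Q(w)=w^\top Aw$ with $A$ symmetric, and let $T=(I+tA)^{-1/2}$ for small $t>0$. The neuron $T^{-1}w$ acts on $Tx$ as $w$ acts on $x$, and its norm is $\sqrt{\|w\|^2+tQ(w)}$. So fitting $TC$ is the same as fitting $C$ with the objective

$$(1+O(t^2))\,\mathrm{cost}(f)+t\Phi(f)/2.$$

In particular, $V(TC)\to V(C)$ as $t\to0$, and likewise for $D$.

Suppose the conclusion fails for a sequence $t\to0$. Since $\mathcal C$ is finite, we may assume that it fails for one set $C$, with minimizers $f_t$. Associate with each representation its outputs on $D$, its cost and its value of $\Phi$. For bounded cost, these vectors form the convex hull of a compact set. Hence a subsequence converges to the vector of some fit $f$ of $C$.

For any optimal fit $f'$ of $C$,

$$\mathrm{cost}(f_t)+t\Phi(f_t)/2\le V(C)+t\Phi(f')/2+O(t^2).$$

Since $\mathrm{cost}(f_t)\ge V(C)$, we obtain $\mathrm{cost}(f)=V(C)$ and $\Phi(f)\le\Phi(f')$. Thus $f$ is preferred. Its $m$ strict inequalities then hold for $f_t$ far along the subsequence, a contradiction. ■

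### A.3 Full Proof of Theorem 4.1

We work with the data set $D$ of Section 4.1 before perturbation and scaling. By the choice of $\rho_0$, the number $r$ exceeds any required absolute constant.

**Standard fits.** A *standard positive part* is $[p\cdot x]_++\mathbb E[q_\sigma\cdot x]_+$ with $\mathbb E\sigma=0$. It equals one on $\pm e_1$ and on every carrier, and it vanishes on the negative anchors and axis points. Its cost is $P=\|p\|+\|q_\sigma\|<2.03$.

A *standard negative part* is $\mathbb E[z_{\zeta,\tau}\cdot x]_+$ with $\mathbb E(\zeta,\tau)=0$. It equals one on the negative anchors and axis points, and it vanishes on $\pm e_1$. Its cost is $\nu=\sqrt{58}/3<2.54$.

The remaining inner products are $p\cdot u_\sigma<0$ and

$$z_{\zeta,\tau}\cdot g_{\tau'}=K\Big(-\frac23+\frac{\zeta_1+\zeta_2}{12}+\frac{2\,\tau\cdot\tau'}{3n}\Big),\tag{3}$$

$$z_{\zeta,\tau}\cdot u_\sigma=1+5r(\zeta_1+\zeta_2),\qquad q_\sigma\cdot u_{\sigma'}=\gamma\Big(\frac{\sigma\cdot\sigma'}N-\frac34\Big).\tag{4}$$

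The quantity (3) is positive exactly when $\zeta=(1,1)$ and $\tau\cdot\tau'>3n/4$.

Let $f^0$ have standard parts chosen as follows: $\zeta=\pm(1,-1)$; $\tau$ is uniform and independent of $\zeta$; and $\sigma=\pm\sigma^0$, where the first half of $\sigma^0$ sums to zero. By (3) and (4), $f^0$ fits $D$. Its cost is $V_0=\nu+P<4.57$.

**The positive part.** Call a neuron *clean* if $\ell(w)\ge0$, $w_c=0$ and $w_a=0$. Clean neurons vanish on the negative anchors and axis points.

**Lemma A.4** *Let $F$ be a sum of clean neurons with $F(\pm e_1)\ge1$.*

*(a) If its cost is at most $P$, then $K\sum_w\ell(w)\le1$.*

*(b) If $F\ge1$ on carriers of all $2N$ directions, then its cost is at least $P$, with equality only for a standard positive part.*

*Proof:* Put $\alpha_+=\sqrt{(1-B^2)(1+\theta^2)}$ and $\alpha_-=\sqrt{1-\Lambda^2}-\Lambda\theta$. We claim that every clean $w$ satisfies

$$\alpha_+[w_1]_++\alpha_-[-w_1]_++\frac\Lambda{2N}\sum_{e\in\{\pm b_1,\dots,\pm b_N\}}[\ell(w)+r\,w\cdot e]_+\le\|w\|,\tag{5}$$

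with equality exactly for the nonnegative multiples of $p$ and of the $q_\sigma$.

Let $I=\{i:r|w\cdot b_i|>\ell(w)\}$, $\varphi=|I|/N$ and $\Lambda'=\Lambda(1-\varphi/2)$. The third term of (5) equals

$$\Lambda'\ell(w)+\frac{\Lambda r}{2N}\sum_{i\in I}|w\cdot b_i|\ \le\ \Lambda'\ell(w)+B\sqrt\varphi\,\|w_b\|.$$

Suppose $w_1\ge0$. We have $w_1+\theta w_2=(1+\theta^2)w_1+\theta\ell(w)$ and $\Lambda<\theta\sqrt{(1-B^2)/(1+\theta^2)}$. So the left side of (5) is at most

$$\sqrt{1-B^2}\,\frac{w_1+\theta w_2}{\sqrt{1+\theta^2}}+B\|w_b\|\le\|w\|.$$

Equality holds exactly when $\ell(w)=0$, $\|w_b\|=B'w_1$, and the coordinates of $w_b$ have equal magnitude. These are the multiples of the $q_\sigma$.

Suppose $w_1<0$. The left side is at most $(\alpha_-+\Lambda'\theta)|w_1|+\Lambda'w_2+B\sqrt\varphi\|w_b\|$. The squares of these three coefficients sum to at most

$$1-\Lambda^2+\Lambda'^2+B^2\varphi\le1-(3\Lambda^2/4-B^2)\varphi.$$

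Since $B^2<3\Lambda^2/4$, this proves (5). Equality requires $\varphi=0$, and then holds exactly for the multiples of $p$.

Summing (5) over a standard positive part gives $P=\alpha_++\alpha_-+\Lambda/K$. Now sum (5) over $F$. Its third term is at least $\Lambda\ell(w)$, which gives (a). Under the hypothesis of (b), the sum is at least $P$. Equality forces every neuron to be a multiple of $p$ or of some $q_\sigma$, and every constraint to be tight. Tightness on $\pm e_1$ gives total weight one to each of the two kinds. Tightness on the carriers then gives $\mathbb E\sigma=0$. ■

**Separating the two parts.** Let $P(C)\le P$ be the least cost of a sum of clean neurons that is at least one on the positive examples of $C$. It is attained by compactness.

**Lemma A.5** *Let $C$ contain all anchors and axis points. Then $V(C)\ge\nu+P(C)$. If equality holds, then in every optimal fit $f_-$ is standard and $f_+$ is clean of cost $P(C)$.*

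*Proof:* Let $f$ be an optimal fit, so its cost is at most $V_0<5$. Let $j$ range over the $n+2$ coordinates of $w_c$ and $w_a$. Put $d_j=1$ for those of $w_c$ and $d_j=2/\sqrt n$ for those of $w_a$. Define

$$X=f_-(e_1),\qquad Y=\sum_{w\in f_+}[-\ell(w)]_+,\qquad Z=\sum_jd_j\sum_{w\in f_+}|w_j|.$$

The two examples on axis $j$ give $\sum_{w\in f_-}|w_j|\ge d_j+\sum_{w\in f_+}|w_j|$. Since $w\cdot v=-\frac32\ell(w)$, the example $v$ gives

$$\sum_{w\in f_-}[-w_2]_+\ge\tfrac23+Y-\theta X.$$

By Lemma A.1(b),

$$\mathrm{cost}(f_-)\ge\nu+\big(\tfrac23(Y-\theta X)+Z\big)/\nu.$$

We now make $f_+$ clean, keeping it at least one on the positive examples of $C$.

1. Lower its mass along $e_1$ from at least $1+X$ to $1$. This saves at least $X/5$. It does not decrease $\ell(w)$ or the value on a carrier.
2. In each neuron with $\ell(w)<0$, raise $w_2$ to $\theta w_1$. The norm grows at rate $w_2/\|w\|\le\theta$, so this costs at most $\theta Y$.
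3. Set $w_c$ and $w_a$ to zero. Coordinate $j$ of a carrier has magnitude at most $Kd_j/6$, so adding the neuron $(Z/6)e_2$ makes up the loss.

Consequently

$$V(C)\ge\nu+P(C)+\Big(\frac15-\frac{2\theta}{3\nu}\Big)X+\Big(\frac2{3\nu}-\theta\Big)Y+\Big(\frac1\nu-\frac16\Big)Z.$$

All three coefficients are positive. If $V(C)=\nu+P(C)$, then $X=Y=Z=0$. So $f_+$ is clean, and the two parts cost exactly $P(C)$ and $\nu$. By Lemma A.1(b), $f_-$ is a mixture of vectors whose coordinates have the same magnitudes as those of $z_{\zeta,\tau}$. The example $v$ forces $w_2<0$, and the opposite pairs of examples force $\mathbb E(\zeta,\tau)=0$. ■

Lemmas A.4 and A.5 show that $V(D)=V_0$.

**Forcing the anchors and axis points.** Call an optimal fit $f$ of $C$ *good* if $f/V(C)$ is a $(1-\epsilon)$-approximation.

**Lemma A.6** *If $C$ has a good fit $f$, then $yf(x)\ge0.99$ on $D$, and $C$ contains all anchors and axis points.*

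*Proof:* Apart from $e_1$, positive examples have $x_1\le0$ and negative examples have $x_1\ge0$. So lowering the mass of a positive part along $e_1$ can harm only the example $e_1$. If $e_1\notin C$, optimality gives $f_+(e_1)=0$, and $f$ is not good. Hence $e_1\in C$.

Let $m=V_0/((1-\epsilon)V(C))\ge1$. Since $f$ is good, $mf$ fits $D$. Its cost is $V_0/(1-\epsilon)<5$, and its value at $e_1$ is at least $m$. Lower the mass of its positive part along $e_1$ by $m-1$. The result still fits $D$, and by Lemma A.1(a) we save at least $(m-1)/5$. Since $V(D)=V_0$, the saving is at most $5\epsilon$. Thus $m\le1+25\epsilon$. It follows that $yf(x)\ge1/m\ge0.99$ on $D$, and that $V(C)>V_0-0.02$.

If another anchor is missing from $C$, we contradict this last bound by modifying $f^0$.

* If $-e_1$ is missing, replace $p$ by $\ell(p)e_2$. The result fits $C$ and saves more than $0.5$.
* If $v$ is missing, set $w_2=0$ in all negative neurons. This saves $\nu-\sqrt6>0.08$.
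* If one of $\pm2c_j$ is missing, set that coordinate to zero in the negative neurons that are active on it. This saves $(\nu-7/3)/2>0.08$.

In the last two cases, only traps and carriers can be violated. The modified negative part is at most $K\,\mathbb E[\tau\cdot\tau'/n]_+\le K/\sqrt n$ on each carrier $g_{\tau'}$. Add the negative neuron $(c_1+c_2)/(10r)$, which is one on the traps and $K/(60r)$ on the carriers. Then add the positive neuron $(1/\sqrt n+1/(60r))e_2$, which vanishes on all negative examples. This gives a fit of $C$ at an extra cost of $O(1/r)$, a contradiction for large $r$.

So $C$ contains all anchors. In particular $\mathrm{cost}(f_+)\ge2$, and hence $\mathrm{cost}(f_-)<2.6$.

Suppose an axis point $\sqrt n\,e$ is missing. Lowering the mass of $f_-$ along $e$ by $\Delta$ harms only the carriers, each by at most $K\Delta/(3\sqrt n)$. The positive neuron $\Delta e_2/(3\sqrt n)$ repairs this. By Lemma A.1(a), $f_-(\sqrt n\,e)\le2.6/3<0.99$, a contradiction. ■

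**Forcing the carriers and traps.** Split $\sqrt N\,w_b/B'$ into halves $w'$ and $w''$, and set

$$Q(w)=H(w_c,\ \sqrt n\,w_a/2)+H(w',w'').$$

A standard negative part contributes $\mathbb EH(\zeta,\tau)/\nu$ to $\Phi$. A standard positive part contributes the expectation of $H$ on the two halves of $\sigma$, divided by the constant $\|q_\sigma\|$.

Suppose that $|C|<e^{N/16}$ and that a preferred fit $f$ of $C$ is good. Then Lemma A.6 applies. Call $\tau$ *free* if $\tau\cdot\tau'\le3n/4$ for every carrier $g_{\tau'}$ in $C$.

*Case 1: some $\tau$ is free.* Take any clean sum attaining $P(C)$, together with the standard negative part on $\pm((1,1),\tau)$ for any free $\tau$. By (3), the negative part vanishes on the carriers of $C$. On a trap it equals $5r+\frac12$, while the positive part is at most $(r+1)P$, because $w\cdot u_\sigma\le(r+1)\|w\|$ for clean $w$. So the pair fits $C$. Hence equality holds in Lemma A.5: $f_-$ is standard, and $f_+$ is clean of cost $P(C)$.

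We claim that $f_+\le1$ on every carrier of $D$. Suppose it exceeds one on a carrier with direction $e$. Being clean, it then exceeds one on all carriers with that direction. By Lemma A.4(a), its mass along $e$ is positive. Lowering this mass slightly reduces the cost and does not decrease the value on any other positive example. This contradicts the definition of $P(C)$.

It follows that $f_-$ vanishes on the carriers of $C$. So in its mixture, $\zeta=(1,1)$ implies that $\tau$ is free. We have seen that $f_-$ can be replaced by the mixture on $\pm((1,1),\tau)$ for any free $\tau$. Since $f$ is preferred, Lemma A.2 shows that some $((1,1),\tau^*)$ has probability $1/2$. By (3),

$$f(g_{\tau^*})\le1-K/12<0.99,$$

which contradicts Lemma A.6.

*Case 2: no $\tau$ is free.* In particular no center is free, so $C$ contains carriers of all $2N$ directions. By Lemmas A.4 and A.5, $V(C)=V_0$ and both parts of $f$ are standard.

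Now $f_+=1$ on the carriers, so $f_-$ vanishes on those of $C$. As no $\tau$ is free, $\zeta=(1,1)$ never occurs. Since $\mathbb E\zeta=0$, we always have $\zeta_1+\zeta_2=0$. By (4), $f_-=1$ on every trap. Hence $f_+$ vanishes on the traps of $C$.

Let $S$ be the set of second halves of those $\sigma$ that have first half $\mathbf1$ and satisfy $\sigma\cdot\sigma'\le3N/4$ for every trap $u_{\sigma'}$ in $C$. By Hoeffding's inequality, one trap excludes at most an $e^{-N/16}$ fraction of the second halves. So $S$ is nonempty.

By (4), every $\sigma$ in the mixture of $f_+$ with first half $\mathbf1$ has its second half in $S$. Conversely, for any $\sigma\in\{\mathbf1\}\times S$, replacing that mixture by the one on $\pm\sigma$ gives another optimal fit. By Lemma A.2, some $\sigma^*\in\{\mathbf1\}\times S$ has probability $1/2$. Therefore

$$-f(u_{\sigma^*})\le1-\gamma/8<1-\epsilon.$$

Since $V(C)=V(D)$, the fit $f$ is not good, again a contradiction.

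Thus no set of size below $e^{N/16}$ has a good preferred fit. Apply Lemma A.3 with $\alpha=1-\epsilon$ and $m=1$. The ratio of margin to radius in $D$ is at least $1/(8rV_0)>\rho$, and this persists for $T$ near the identity. Finally, scale $TD$ into the unit ball and note that $N=\Theta(1/(\epsilon^2\rho^4))$. ■

### A.4 Full Proof of Theorem 5.1

Let $k=\lceil\log_2M\rceil+2$, $m=\lfloor c/(\rho k)^2\rfloor$ and $n=mk$, where $c$ is a small constant. For suitable $c_0$ and $\rho_0$ we have $m\ge1$. Use orthonormal vectors $e_0,e_c,e_-,e_*$ and $a_1,\dots,a_n$, and divide the $a_j$ into $m$ blocks of size $k$.

The *basic* examples are the positive points $e_0$, $\pm e_c$, $\pm\sqrt n\,a_j$ and the negative point $e_-$. Each is repeated $m$ times.

In each block, order the sign vectors $\tau$ supported on that block by increasing $\omega\cdot\tau$. For each of the first $\lceil2M/m\rceil$, include the negative trap

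$$e_-+40(2k+1)e_*+4\big(\sqrt n\,\tau+e_c-(2k+1)e_0\big).$$

The all-ones vector comes last, so it has no trap. For small $c$, we have $|D|\le2M+m(2n+5)\le3M$. Also $R^2=O(mk^2)$.

First suppose that $C$ contains $e_0$ and $e_-$. Let $d$ record the total mass that the positive examples of $C$ require in each coordinate. Thus $d_0=1$, $d_c\in\{0,1,2\}$ and $\sqrt n\,d_j\in\{0,1,2\}$. By Lemma A.1(b), $V(C)\ge\|d\|+1$.

This bound is attained. Take the negative neuron $e_-$ and an equal mixture of two positive neurons with coordinate magnitudes $d$. Where $C$ has examples on only one side of an axis, both neurons take that sign. Where it has both sides, the first neuron is positive and the second is negative. A neuron with these magnitudes is active on a trap only if $w_c=2$ and it equals $2\tau/\sqrt n$ on the block. Neither of our two neurons does so, since $\tau$ is not all ones.

In particular $V(D)=3+1=4$, and $\rho(D)/R>\rho$ for small $c$. Let $Q(w)=H(w_c/2,\sqrt n\,w_a/2)$. We show that for $|C|\le M$, every preferred fit $f$ gives a network with margin below $1/8$ on at least $m/2$ examples.

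*Case 1: $C$ contains no copy of $e_0$, or no copy of $e_-$.* Lower the corresponding mass of $f_+$ or $f_-$ by $\Delta$. This harms only the traps, each by at most $4(2k+1)\Delta$. The negative neuron $\Delta e_*/10$ repairs the fit. By Lemma A.1(a), the network has margin at most $1/10$ on all $m$ copies of the missing point.

*Case 2: $C$ contains both, but no copy of some other basic example.* Equality holds in Lemma A.1(b), so $f_+$ has no mass beyond what $C$ requires. It therefore vanishes on all $m$ copies of the missing point.

*Case 3: $C$ contains a copy of every basic example.* By the same equality, $f_-$ is the neuron $e_-$, and $f_+$ is a mixture of the vectors $e_0+2\zeta e_c+2\sigma/\sqrt n$ with $\mathbb E(\zeta,\sigma)=0$. Such a mixture gives a fit exactly when $\zeta=1$ implies that no block of $\sigma$ matches a trap of $C$.

By Lemma A.2, $(1,\sigma^*)$ has probability $1/2$, where each block of $\sigma^*$ is the first pattern that has no trap in $C$. At most $m/2$ blocks have all their traps in $C$. In each other block, $\sigma^*$ matches a trap of $D$. On that negative example $f\ge4/2-1>0$.

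Now apply Lemma A.3 with $\alpha=1/2$, and scale into the unit ball. The fraction of examples with small margin is at least $m/(6M)$. ■

### A.5 Full Proof of Theorem 6.1

**(a)** Scale so that $R=1$. Inequalities (1) and (2), the number of epochs and the last paragraph of Section A.1 hold at every depth. It remains to bound the length of an epoch that starts with working set $A$.

Put $t_0=\beta/8$, $\alpha=\rho^*t_0^2/8$ and $s=\lceil1024\kappa^2\rceil$. For each subspace $E$ of dimension at most $s$, with projection $P$, choose at most $2(3/\alpha)^s$ *representatives* in $A$ so that each $(x',y)\in A$ has a representative $(x,y)$ with $\|P(x-x')\|\le\alpha$. Build a tree of depth $s$ rooted at $\{0\}$, in which the children of $E$ are the spans of $E$ with one of its representatives. The tree has $2^{O(s^2\log(1/\alpha))}$ nodes.

Let $h$ satisfy (2), with first layer $W$. Suppose $t=\|W(I-P)\|_F>t_0$ at some node. By homogeneity in $W$, the network $x\mapsto h(Px)$ has margin at most $(1-t^2/2)\rho(A)$ on some example of $A$. Since $2\eta=t_0^2/8$, the representative $(x,y)$ of that example satisfies

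$$\|W(I-P)x\|\ge yh(x)-yh(Px)\ge(t^2/2-2\eta)\rho(A)-\alpha\ge t^2\rho^*/4.$$

Passing to the corresponding child decreases $t^2$ by at least $t^4\rho^{*2}/16$, and so increases $1/t^2$ by at least $\rho^{*2}/16$. Within $s$ steps we reach a node with $t\le t_0$.

Assign each round of the epoch to such a node. By (1), two rounds with the same node and label satisfy

$$\|P(x_i-x_j)\|>\beta/2-2t_0=\beta/4.$$

Each node therefore receives at most $2(9/\beta)^s$ rounds. Since $\log(1/\alpha)=O(\log(2\kappa))$, the bound follows.

**(b)** When all labels are positive, a deep network is bounded above by $|W_L|\cdots|W_2|[W_1x]_+$, with absolute values taken entrywise. This is a two-layer network. Conversely, an optimal fit has no negative part, so it is computed at depth $L$ by adding layers of width one. Thus, for sufficiently large widths, all depths have the same optimal margins, and it suffices to exhibit a bad optimal fit for each small $C$.

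Take the positive points $\pm e_0$ and $\pm\sqrt n\,a_j$, together with

$$x_\tau=2e_0-2\tau/\sqrt n+100e_*,\qquad\tau\in\{\pm1\}^n.$$

Let $f_\sigma(x)=|(e_0+\sigma/\sqrt n)\cdot x|$. It has cost $2\sqrt2$, and $f_\sigma(x_\tau)=2-2\,\sigma\cdot\tau/n$. The uniform average of the $f_\sigma$ fits $D$. By Lemma A.1(b), $V(C)=2\sqrt2$ whenever $C$ contains the first $2n+2$ points.

If one of those points is missing from $C$, apply Lemma A.1(a), repairing with a neuron along $e_*$. Every maximum margin two-layer network on $C$ then has margin at most $1/50<\rho(D)/2$ on the missing point.

If none is missing and $|C|<e^{n/8}$, Hoeffding's inequality gives a $\sigma$ with $\sigma\cdot\tau\le n/2$ for all $x_\tau\in C$. Then $f_\sigma$ is an optimal fit of $C$ that vanishes on $x_\sigma$.

For large $n$ the radius is $\sqrt n$, so we may take $n=\lfloor1/(8\rho^2)\rfloor$. ■
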